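# Root-$n$ instrumental variable estimation in the Cox model without a distribution for the unmeasured confounder

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-stage residual inclusion with an individual frailty (2SRI-F) estimates the hazard ratio of an endogenous treatment conditional on an unmeasured confounder. Its justification requires the confounder and the noise of the treatment equation to be normal. We propose a second stage in which no frailty distribution is specified, and prove that it is $\sqrt n$-consistent and asymptotically normal. When the first-stage residual is bounded, the laws of the confounder and the noise are both arbitrary. When the noise is normal, the confounder needs only moment conditions. One procedure covers both situations. The baseline hazard is unspecified, the instrument may be binary, and follow-up may be short.

*Keywords:* Instrumental variable; Nonparametric frailty; Minimum distance; Unmeasured confounding.

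---

An omitted risk factor harms a Cox regression in two ways. It confounds the treatment, and it changes the composition of the risk sets over time. Martínez-Camblor et al. (2019) addressed both problems with an instrumental variable (IV), by adding the first-stage residual $R$ and a Gaussian frailty to the Cox model. Their theorem states that this estimator is asymptotically normal at rate $\sqrt n$ when the confounder $U$ and the first-stage noise $\epsilon$ are normal.

They also remark that normality of $U$ can be dropped when $U$ affects the treatment. The second stage, however, conditions on $R$. For normal noise of variance $\sigma^2$ we have $\mathbb E[\epsilon|R=r]=-\sigma^2f_R'(r)/f_R(r)$. This is linear only if $R$, and hence $U$, is normal. The argument therefore uses both assumptions.

Orihara (2022) gave a likelihood method that again specifies the latent distribution. Other IV procedures avoid doing so by targeting a different hazard ratio: among compliers (Kianian et al., 2021), among the treated (Sørensen et al., 2019), or marginally over the confounder (Wang et al., 2023; Tedesco et al., 2025). Bijwaard (2007) leaves the frailty unspecified but parametrizes the baseline hazard.

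With both the frailty and the baseline unspecified, the hazard ratio is identified from very early failures (Elbers and Ridder, 1982; Abbring and van den Berg, 2005). Estimators based on this fact converge more slowly than $\sqrt n$, even for exogenous treatments (Horowitz, 1999). Hausman and Woutersen (2014) recover the usual rate from time-varying regressors. We know of no $\sqrt n$ result for the model of Martínez-Camblor et al. with an unspecified confounder distribution.

In this paper we (i) show that a confounder shared by the two equations forces a matrix of moments to have rank one, (ii) build a second stage on that restriction, and (iii) prove that it retains the $\sqrt n$ rate and the normal limit. Section 1 gives the assumptions. Section 2 contains the procedure and the theorem, and Section 3 discusses their scope.

## 1. Notation and models

Let $Y$ be the survival time, $F$ its distribution function, $C$ the censoring time and $X$ the treatment. The vector $V=(W,Z)\in\mathbb R^p$ collects the instruments and the measured covariates. We observe $n$ independent copies $(t_i,\delta_i,X_i,V_i)$ of $(\min\{Y,C\},I(Y\le C),X,V)$. The models are

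$$\mathcal P\{Y>t\,|\,X,V,U\}=\exp\{-\Lambda_0(t)\exp(\beta_XX+\beta_Z^\top Z+\beta_UU)\},\tag{1}$$

$$X=\alpha_0+\alpha^\top V+\alpha_UU+\epsilon,\qquad \alpha=(\alpha_W,\alpha_Z),\tag{2}$$

where $\Lambda_0$ is an unknown continuous cumulative hazard. The target is $\beta_X$. Write

$$\tilde U=\alpha_UU,\quad R=\tilde U+\epsilon,\quad \gamma=\beta_U/\alpha_U,\quad \theta=\beta_X\alpha+(0,\beta_Z),\quad \eta=\theta^\top V+\beta_XR .$$

The relative hazard is proportional to $B=c\exp\{\eta+\gamma\tilde U\}$, where $c>0$ is fixed in the proof. For a known bound $K\ge1$ and a follow-up time $\tau$, we assume the following.

- **$C_1$.** $U$, $\epsilon$ and $V$ are independent, $U$ and $\epsilon$ are centered, $\operatorname{var}(V)$ is nonsingular, and $\alpha_W\neq0$.
- **$C_2$.** $U$ is a confounder: it is not constant, and $\alpha_U\beta_U\ne0$.
- **$C_3$.** Either (a) $|R|<K$, or (b) $\epsilon$ is normal with unknown variance $\sigma^2>0$. Put $d=0$ in case (a) and $d=\gamma\sigma^2$ in case (b).
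- **$C_4$.** Each of $|V|$, $|\alpha|$, $|\beta_X|$, $|\beta_Z|$, $|\gamma|$, $|d|$, $\mathbb ER^2$, $\mathbb EB^2/(\mathbb EB)^2$ and $1/F(\tau)$ is less than $K$.
- **$C_5$.** $C$ is independent of $(Y,U)$ given $(X,V)$, and $G(t|X,V)=\mathcal P\{C\ge t|X,V\}$ is bounded away from zero for $t\le\tau$. On that range there is an estimator $\hat G$ such that, in the supremum norm, $\sqrt n(\hat G-G)$ is asymptotically tight and asymptotically linear. Its influence function has a square-integrable envelope, and has mean zero whatever the law of $Y$ given $(X,V)$.

Condition $C_5$ covers the Kaplan–Meier estimator, possibly stratified, and a Cox model for censoring with bounded regressors (Andersen and Gill, 1982). A linear effect of $Z$ on $U$ can be absorbed into $\alpha_Z$ and $\beta_Z$. If $V$ is unbounded, subjects with $|V|\ge K$ can be discarded, since the models are conditional on $V$. Thus, in case (b), $C_4$ holds for large $K$ once $F(\tau)>0$ and both $\mathbb EU^2$ and $\mathbb E\exp\{2(\beta_X\alpha_U+\beta_U)U\}$ are finite. This includes every normal $U$.

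## 2. Proposed methodology

Given $U$, the residual time $\Lambda_0(Y)e^{\eta}$ is exponential with rate proportional to $e^{\gamma\tilde U}$. Differentiating a test function of this time $m$ times multiplies its conditional mean by the $m$th power of the rate. The weight $e^{-m\gamma R}$ removes the confounder from that factor and leaves only the independent noise. The resulting moments, arranged by $m$ and by test function, have rank one.

This cancellation comes from the corrected scores for measurement error of Nakamura (1992) and Huang and Wang (2000). The shift by $\gamma\sigma^2$ used below appears in the conditional score of Tsiatis and Davidian (2001). The factorization is in the spirit of Kotlarski (1967), and our pairwise moment (3) adapts the comparisons of Chen (2002).

Set $D=20K^3$, $L=17D$, $M=3p+12$, $\mathcal J=(-L,L)$ and $\mathcal I=(-15D,15D)$. Fix a smooth probability density $\rho$ supported in $(-1,1)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-9K,9K]$ and vanishes outside $[-10K,10K]$.

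We represent the baseline hazard through $F$. Let $\mathcal F$ be the class of functions $\Phi$, analytic on $\operatorname{Re}s>0$ and real on $(0,\infty)$, such that

$$\Phi(0+)=0,\qquad |\Phi''|\le e^{-L-3},\qquad \int\rho(x)\{\Phi(e^x)-e^x\}\,dx=0 .$$

By Rolle's theorem $\Phi'=1$ somewhere in $(0,e)$, so $|\Phi'-1|\le e^{-2}$ on $[0,e^{L+1}]$. By Montel's theorem $\mathcal F$ is compact under locally uniform convergence.

A candidate parameter is $\zeta^*=(\vartheta^*,\Phi)$, where $\Phi\in\mathcal F$ and each of the four components of $\vartheta^*=(\beta_X^*,\beta_Z^*,\gamma^*,d^*)$ has norm at most $K$. These candidates form a compact set $\Theta$. Define $\theta^*$ and $\eta^*$ as in Section 1. Then $|\theta^{*\top}(v-\bar v)|\le D$ for $v,\bar v$ in the support of $V$. Also $|\eta^*|\le D$ whenever $\chi(R+md^*)\neq0$ for some $1\le m\le7$.

Fix a small $\kappa>0$. Let $\xi^*\le L$ solve $\kappa\Phi(e^{\xi^*})=F(Y)$, with $\xi^*=\infty$ if there is no such solution, and put $S^*=\exp\{\xi^*+\eta^*\}$. Bars denote a second, independent subject. We write $H_0^j(\Omega)$ for the closure of $C_c^\infty(\Omega)$ in the $L^2$ Sobolev norm of order $j$, and $\langle\omega\rangle=(1+\omega^2)^{1/2}$.

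For $\Gamma\in H^M_0(\mathcal J^2\times\mathbb R^{2p})$, with $\bar x=x+\theta^{*\top}(V-\bar V)$, define

$$\Psi_1(\zeta^*)[\Gamma]=\mathbb E\int\Gamma(x,\bar x,V,\bar V)\{I(\xi^*\le x)-I(\bar\xi^*\le\bar x)\}\,dx .\tag{3}$$

For complex $q\in H_0^{M+9}(\mathcal I)$ and $(\omega,\nu)\in\mathbb R\times[-1,1]$, let $g(s)=s^{\mathrm i\omega}q(\log s)$. For $m=1,\dots,7$, define

$$\Psi_{2m}(\zeta^*)(\omega,\nu)[q]=\langle\omega\rangle^{-M-m-1}\,\mathbb E\big[g^{(m)}(S^*)\,\chi(R+md^*)\,e^{-\mathrm i\omega\eta^*+(\mathrm i\nu-m\gamma^*)R}\big].\tag{4}$$

We view $\Psi_2(\omega,\nu)$ as a matrix with seven columns, each a linear functional of $q$. With the dual norms in $\Gamma$ and $q$ and the $L^2$ norm in $(\omega,\nu)$, the pair $\Psi=(\Psi_1,\Psi_2)$ lies in a Hilbert space $\mathbb H$, which we treat as real. Let $\mathcal M\subset\mathbb H$ be the closed set of pairs whose first component is zero and whose second has rank at most one almost everywhere.

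**Step 1.** Fit (2) by least squares, obtaining $\hat\alpha$ and the residuals $\hat R_i$. Give each subject with $t_i\le\tau$ the mass $\delta_i/\{n\hat G(t_i|X_i,V_i)\}$. Let $\hat F$ be the resulting distribution function of the $t_i$, and let $Q_n$ put these masses at $(\hat F(t_i),\hat R_i,V_i)$.

**Step 2.** Form $\Psi_n$ by replacing $\alpha$ with $\hat\alpha$ and the law of $(F(Y),R,V)$ with $Q_n$. In each term of (3), one subject enters only through $V$, and for that subject use the empirical law of $V$. Let $\hat\zeta$ be a measurable minimizer of $\operatorname{dist}(\Psi_n(\zeta^*),\mathcal M)$ over $\Theta$. Its first coordinate is $\hat\beta_X^{\rm IV}$.

For a standard error, repeat the procedure on $\lfloor\sqrt n\rfloor$ disjoint blocks of size $\lfloor\sqrt n\rfloor$. Let $\hat\sigma_X$ be the interquartile range of the block estimates, multiplied by $\lfloor\sqrt n\rfloor^{1/2}$ and divided by the standard normal interquartile range.

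### 2.1 Asymptotic properties of $\hat\beta_X^{\rm IV}$

**Theorem.** *There is $\kappa_0>0$, depending only on $K$ and $p$, with the following property. Fix $\kappa\in(0,\kappa_0]$, and assume (1), (2) and $C_1$–$C_5$. Then $\hat\beta_X^{\rm IV}-\beta_X=O_P(n^{-1/2})$. If $(\beta_X,\beta_Z)\ne0$, the estimator is asymptotically linear and*

$$\sqrt n\,\{\hat\beta_X^{\rm IV}-\beta_X\}\xrightarrow{\ \mathcal L\ }\mathscr N(0,\sigma_X^2),\qquad 0<\sigma_X<\infty,\qquad \hat\sigma_X\xrightarrow{\ P\ }\sigma_X .$$

*Proof.* In case (a), $d^*$ does not affect $\Psi$. With probability tending to one it does not affect $\Psi_n$ either, so in that case we hold it at zero. Since $\alpha_W\neq0$, the linear map $(\beta_X,\beta_Z)\mapsto\theta$ is injective. We assume $\theta\ne0$ until the last paragraph. Test functions $\Gamma$ are tacitly multiplied by a fixed cutoff in $(v,\bar v)$ that equals one on the support of $(V,\bar V)$.

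**A. The true parameter satisfies the restrictions.** Put $\Phi_0(s)=\kappa^{-1}\mathbb E[1-e^{-\kappa sB}]$. For real $s>0$,

$$s\,\mathbb EB-\kappa s^2\,\mathbb EB^2/2\le\Phi_0(s)\le s\,\mathbb EB .$$

For small $\kappa$ we can therefore choose $c$ so that $\Phi_0$ satisfies the normalization of $\mathcal F$ and $1\le\mathbb EB\le2$. Then $|\Phi_0''|\le4K\kappa$ on the half-plane. We require $4K\kappa_0<e^{-L-3}$. The true value $\zeta_0=(\vartheta,\Phi_0)$ then satisfies all the inequalities defining $\Theta$ strictly. Moreover $\kappa\Phi(e^L)<F(\tau)$ for all $\Phi\in\mathcal F$, so failures after $\tau$ do not contribute to $\Psi$.

Generate $Y$ by inverting its cumulative hazard at an independent standard exponential variable $\mathcal E$. Put $e^\xi=\mathcal E/(\kappa B)$, so that $F(Y)=\kappa\Phi_0(e^\xi)$ when $Y<\infty$. Then

$$S=e^{\xi+\eta}=\mathcal E/A,\qquad A=\kappa Be^{-\eta}=\kappa c\,e^{\gamma\tilde U},$$

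and $(S,U)$, $\epsilon$ and $V$ are independent. The conditional distribution function of $\xi$ given $V=v$ depends only on $x+\theta^\top v$, and it has a smooth positive density $f(x|v)$. Hence $\Psi_1(\zeta_0)=0$.

Integration by parts gives $\mathbb E[g^{(m)}(S)|U]=A^m\mathbb E[g(S)|U]$. So, for complex $z$ and a bounded, compactly supported function $\varpi$,

$$\mathbb E\big[g^{(m)}(S)\varpi(R+md)e^{(z-m\gamma)R}\big]=(\kappa c)^m\,\mathbb E\big[g(S)\varpi(R+md)e^{zR-m\gamma\epsilon}\big].\tag{5}$$

In case (a), with $\varpi=\chi$, this is a multiple of $\mathbb E[g(S)e^{z\tilde U}]$. In case (b), tilting by $e^{-m\gamma\epsilon}$ shifts $\epsilon$ by $-md$, so it is a multiple of $\mathbb E[g(S)\varpi(R)e^{zR}]$. In both cases the multiplier depends only on $(m,z)$. Taking $z=\mathrm i(\nu-\omega\beta_X)$ and integrating out $V$ shows that $N_0:=\Psi(\zeta_0)\in\mathcal M$.

**B. The tangent space, and identification.** The matrix part of $N_0$ is real-analytic in $(\omega,\nu)$ and nonzero at the origin. It therefore has rank exactly one almost everywhere. At such a point, choose orthonormal bases in which only its upper left entry is nonzero. A matrix is tangent to the rank-one matrices there when its lower right block vanishes. Let $\mathcal T\subset\mathbb H$ be the closed subspace of pairs with first component zero and second component tangent almost everywhere. As $t\downarrow0$,

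$$\operatorname{dist}(N_0+tT,\mathcal M)=o(t)\quad\text{for each }T\in\mathcal T,\tag{6}$$

$$\sup\{|\langle\Xi,N-N_0\rangle|:N\in\mathcal M,\ \|N-N_0\|\le t\}=o(t)\quad\text{for each }\Xi\perp\mathcal T.\tag{7}$$

For (6), the pointwise distance is $o(t)$ and at most $t|T|$, so dominated convergence applies. For (7), the blocks of a rank-one matrix satisfy $N_{11}N_{22}=N_{21}N_{12}$, which gives $|N_{22}|\le2|N-N_0|^2/|N_0|$ pointwise. The part of $\Xi$ on $\{|\Xi|\le j|N_0|\}$ thus contributes at most $2jt^2$. The norm of the rest of its second component tends to zero as $j\to\infty$.

We next prove two facts.

- **(B1)** If $\Psi(\zeta^*)\in\mathcal M$, then $\zeta^*=\zeta_0$.
- **(B2)** If the derivative of $\Psi$ at $\zeta_0$ in a direction $(\dot\gamma,\dot d)$ lies in $\mathcal T$, then that direction is zero.

Let $\psi=\Phi_0^{-1}\circ\Phi$. The equation $\Psi_1(\zeta^*)=0$ gives, for almost all $(v,\bar v)$,

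$$\psi(s)\,e^{\theta^\top(v-\bar v)}=\psi\big(s\,e^{\theta^{*\top}(v-\bar v)}\big).$$

This holds first for $s$ near one, and then on $(0,1]$ by analyticity. Since $\psi(s)/s$ has a positive limit at zero, $\theta^*=\theta$. The ratio $\psi(s)/s$ is then invariant under a nontrivial dilation, so it is constant. The normalization forces $\Phi=\Phi_0$.

Only $(\gamma^*,d^*)$ remains. At $\omega=0$ and $z=\mathrm i\nu$, column $m$ equals $(\kappa c)^m\mathbb E[g(S)b_m(\tilde U,z)]$, where

$$b_m(u,z)=e^{m\gamma u}\,\mathbb E\big[\chi(u+\epsilon+md^*)e^{(z-m\gamma^*)(u+\epsilon)}\big].$$

Under (B1) the $2\times2$ minors vanish almost everywhere, and under (B2) their derivatives do. By continuity this holds at $\omega=0$. By analyticity it then holds for all real $z$, where $b_m>0$. We now use uniqueness of Laplace transforms and the fact that $A$ determines $\tilde U$. For each real $z$, it follows that $\log(b_2/b_1)$, or under (B2) its derivative, is constant in $u$ on the support of $\tilde U$. That support has at least two points.

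In case (a), $\log(b_2/b_1)=(\gamma-\gamma^*)u$ up to a term free of $u$, and both claims follow.

In case (b), let $\ell(z)=\log\int\chi(r)e^{zr-r^2/(2\sigma^2)}dr$. Its derivative is bounded and strictly increasing. Put $e_1=d^*/\sigma^2-\gamma^*$ and $e_2=\gamma-d^*/\sigma^2$. Up to terms free of $u$, $\log(b_2/b_1)$ and its derivative at the truth are, respectively,

$$\ell(z+u/\sigma^2+2e_1)-\ell(z+u/\sigma^2+e_1)+e_2u\qquad\text{and}\qquad \dot e_1\ell'(z+u/\sigma^2)+\dot e_2u .$$

Compare two support points and let $z\to\infty$. This gives $e_2=0$, or $\dot e_2=0$. Strict monotonicity of $\ell'$ then gives $e_1=0$, or $\dot e_1=0$. Both claims follow.

**C. Linearization.** We represent $\Phi-\Phi_0$ linearly by

$$h(x)=\frac{(\Phi-\Phi_0)(e^x)}{e^x\Phi_0'(e^x)}.$$

Let $\|h\|_-=\inf\{\|k\|_{L^2(\mathcal J)}:k^{(M)}=h\}$, which is equivalent to the dual norm of $H^M_0(\mathcal J)$. Put $|\zeta^*-\zeta_0|=|\vartheta^*-\vartheta|+\|h\|_-$. We say that $h_n\to0$ *locally* if the analogous norm tends to zero on every compact subinterval of $\mathcal J$.

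By Cauchy's estimates, each derivative of $h$ is bounded on $\mathcal J$ uniformly over $\mathcal F$. The Gagliardo–Nirenberg inequality $\|k^{(M)}\|_\infty\lesssim\|k\|_2^{3/4}\|k^{(4M+2)}\|_2^{1/4}+\|k\|_2$ therefore gives $\|h\|_\infty\lesssim\|h\|_-^{3/4}$ on $\mathcal J$.

After an integration by parts in (4), both moments are expectations of integrals over $x\in\mathcal J$. The integrand is a kernel, twice differentiable in $\vartheta^*$, times

$$\mathcal P\{\xi^*\le x\,|\,U,\epsilon,V\}=1-\exp\{-\kappa B\,\Phi_0^{-1}(\Phi(e^x))\}.$$

The first two derivatives of this probability with respect to the value $\Phi(e^x)$ are uniformly bounded. Hence, for a linear map $\dot\Psi$,

$$\|\Psi(\zeta^*)-N_0-\dot\Psi(\zeta^*-\zeta_0)\|\lesssim|\vartheta^*-\vartheta|^2+\|h\|_\infty^2\lesssim|\zeta^*-\zeta_0|^{3/2}.\tag{8}$$

From now on $\bar x=x+\theta^\top(V-\bar V)$. Differentiation gives

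$$\dot\Psi_1(\dot\vartheta,h)[\Gamma]=\mathbb E\int\Gamma(x,\bar x,V,\bar V)f(x|V)\{h(x)-h(\bar x)-\dot\theta^\top(V-\bar V)\}\,dx,\tag{9}$$

$$\dot\Psi_{2m}(0,h)[q]=-\langle\omega\rangle^{-M-m-1}\,\mathbb E\Big[A\chi(R+md)e^{-\mathrm i\omega\eta+(\mathrm i\nu-m\gamma)R}\int s\,h(\log s-\eta)g^{(m+1)}(s)e^{-As}ds\Big].\tag{10}$$

We need two properties of $\dot\Psi_2$.

*It is continuous for local convergence.* The substitution $s=e^{x+\eta}$ turns (10) into $\langle\omega\rangle^{-M}\int h(x)e^{\mathrm i\omega x}a(x)dx$. Here $a$ is supported in $[-16D,16D]$ and is bounded in $H^{M+1}$, uniformly in $\omega$, $\nu$ and $\|q\|\le1$. Take $w\in C_c^\infty(\mathcal J)$ equal to one on that interval. By Cauchy–Schwarz, the squared modulus of (10) is at most a constant times

$$\langle\omega\rangle^{-2M}\int|\widehat{wh}(\lambda)|^2\langle\omega-\lambda\rangle^{-2M-2}d\lambda .$$

Since $\langle\lambda\rangle\lesssim\langle\omega\rangle\langle\omega-\lambda\rangle$, its integral over $\omega$ is bounded by a constant times $\int|\widehat{wh}(\lambda)|^2\langle\lambda\rangle^{-2M}d\lambda$. This proves continuity and extends $\dot\Psi_2$ to distributions with $\|h\|_-<\infty$.

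*For each $(\omega,\nu)$, there is a space of dimension at most five that contains the columns of $N_0$ and those of $\dot\Psi_2(\dot\vartheta,h)$, for every $\dot\vartheta$ and every constant $h$.* To see this, differentiate (4), integrate out $V$, and use $sg^{(m+1)}=(sg')^{(m)}-mg^{(m)}$. Each column is a linear combination of expressions (5) in which the pair $(g,\varpi)$ is one of

$$(g,\chi),\quad(g,r\chi),\quad(g,\chi'),\quad(sg',\chi),\quad(sg',r\chi).$$

In case (b), these are multiples of five functionals of $q$ that do not depend on $m$. In case (a), they lie in the span of the four functionals $\mathbb E[\tilde g(S)\tilde U^je^{z\tilde U}]$, with $\tilde g\in\{g,sg'\}$ and $j\in\{0,1\}$.

**D. The stability inequality.** The main step is to show that

$$|\zeta^*-\zeta_0|\lesssim\operatorname{dist}(\Psi(\zeta^*),\mathcal M)\qquad\text{for all }\zeta^*\in\Theta.\tag{11}$$

Suppose this fails. Then there are $\zeta_n\in\Theta$ and $N_n\in\mathcal M$ with $t_n=|\zeta_n-\zeta_0|>0$ and $\|\Psi(\zeta_n)-N_n\|=o(t_n)$. Compactness, continuity of $\Psi$ and (B1) give $t_n\to0$. The directions $(\dot\vartheta_n,h_n)=(\zeta_n-\zeta_0)/t_n$ have norm one, and by (8),

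$$\dot\Psi(\dot\vartheta_n,h_n)-(N_n-N_0)/t_n\to0.\tag{12}$$

Write $h_n=k_n^{(M)}$ with $\|k_n\|_2\le1$. Along a subsequence, $\dot\vartheta_n\to\dot\vartheta$ and $k_n\to k$ weakly in $L^2(\mathcal J)$. Put $h=k^{(M)}$.

*D1. The instrument makes $h_n'$ nearly periodic.* Passing to the limit in (9) with smooth product test functions gives

$$h(x)-h\big(x+\theta^\top(v-\bar v)\big)=\dot\theta^\top(v-\bar v)\tag{13}$$

for all $v,\bar v$ in the support of $V$. The identity is one of distributions, valid where both arguments lie in $\mathcal J$.

Let $u_n=k_n-k$, and let $a_n$ be its $M$-fold primitive from zero. Weak convergence implies that $a_n^{(j)}\to0$ uniformly for $j<M$. For nonnegative $w\in C_c^\infty(\mathcal J)$, the functions

$$\Gamma_n=w(x)w(\bar x)\{a_n(x)-a_n(\bar x)\}/f(x|v)$$

are bounded in $H^M_0$. Use them in (12), subtract (13), and integrate by parts $M$ times in $x$. Every term containing a lower derivative of $a_n$ tends to zero, leaving

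$$\mathbb E\int w(x)w(\bar x)\{u_n(x)-u_n(\bar x)\}^2dx\to0 .$$

Take a diagonal subsequence over cutoffs $w$ that exhaust $\mathcal J$. For almost every $(v,\bar v)$, the difference $u_n(x)-u_n(\bar x)$ then tends to zero in $L^2_{\rm loc}$. Since $\theta\ne0$, we can fix such a pair in the support with $\Delta_0=\theta^\top(v-\bar v)\in(0,D]$.

Let $\tilde u_n$ be the periodic extension of $u_n$ from $[0,\Delta_0)$. Summing finitely many differences shows that $u_n-\tilde u_n\to0$ in $L^2_{\rm loc}(\mathcal J)$. Thus $\tilde h_n=h+\tilde u_n^{(M)}$ satisfies $h_n-\tilde h_n\to0$ locally, and by (13) $\tilde h_n'$ has period $\Delta_0$.

Choose an integer multiple $\Delta\in[D,2D]$ of $\Delta_0$, and put $\lambda_j=2\pi j/\Delta$. Suppressing $n$ in the coefficients, write

$$\tilde h_n=\text{constant}+h_n^\circ,\qquad h_n^\circ=c_0x+\sum_{j\ne0}\frac{c_je^{\mathrm i\lambda_jx}}{\mathrm i\lambda_j},\qquad\tilde c_j=c_j\langle j\rangle^{-M-1}.$$

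The sequence $\tilde c$ is square summable, and $\|h_n^\circ\|_-\lesssim\|\tilde c\|_{\ell^2}$.

*D2. The rank restriction removes $h_n^\circ$.* By (12) and the two properties in part C, there are $E_n\to0$ such that

$$\dot\Psi_2(0,h_n^\circ)-E_n\quad\text{has rank at most six almost everywhere.}\tag{14}$$

Five dimensions come from part C and one from $N_n$. We show that each coefficient $c_j$ produces a matrix of rank seven. All implied constants in this step depend only on $K$ and $p$.

Take a smooth $\varphi$, supported in $[-\Delta,\Delta]$, with $\sum_j\varphi(y+j\Delta)=1/\Delta$. It can be obtained by rescaling a fixed function. Let $\mathsf T$ be the translation $\mathsf Tq(y)=q(y-\Delta)$. For $l=1,\dots,7$, set

$$q_l=\prod_{1\le m\le7,\ m\ne l}\frac{\mathsf T-e^{(1-m)\Delta}}{e^{(1-l)\Delta}-e^{(1-m)\Delta}}\ \big[e^{(l-1)y}\varphi(y)\big].$$

These functions are supported in $[-\Delta,7\Delta]\subset\mathcal I$. Translation multiplies $\int q\,e^{zy}dy$ by $e^{z\Delta}$, so

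$$\int q_l(y)e^{(1-m+\mathrm i\lambda_j)y}dy=I(l=m,\ j=0).\tag{15}$$

Fix $j$, and let $\omega=\omega_0-\lambda_j$ with $|\omega_0|,|\nu|\le1/(2D)$. Evaluate the seven columns of $\dot\Psi_2(0,h_n^\circ)$ at the seven functions $e^{-\mathrm i\omega_0y}q_l$. Split this $7\times7$ matrix in two by writing $e^{-As}=1+(e^{-As}-1)$ in (10).

For the first part, suppose $h'=e^{\mathrm i\lambda x}$, where $\lambda=0$ is allowed. Then $m+1$ integrations by parts give

$$\int s\,h(\log s-\eta)g^{(m+1)}(s)\,ds=P_m(\lambda)e^{-\mathrm i\lambda\eta}\int q(y)e^{\{1-m+\mathrm i(\omega+\lambda)\}y}dy,$$

where $P_m(\lambda)=(1+\mathrm i\lambda)\prod_{r=1}^{m-1}(r-\mathrm i\lambda)$ satisfies $|P_m(\lambda)|\ge\langle\lambda\rangle^m$. By (15), the first part is diagonal, with entries

$$-\langle\omega\rangle^{-M-m-1}c_jP_m(\lambda_j)\,\mathbb E\big[A\chi(R+md)e^{-m\gamma R}e^{\mathrm i(\nu R-\omega_0\eta)}\big].$$

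Where the cutoff is nonzero, $|\nu R-\omega_0\eta|\le1$. The cutoff equals one when $|R|\le2K$. By Cauchy–Schwarz, Chebyshev's inequality and $C_4$, we have $\mathbb E[BI(|R|\le2K)]\ge\mathbb EB/2\ge1/2$. The real part of the expectation is therefore $\gtrsim\kappa$. So the smallest singular value of the first part is $\gtrsim\kappa|\tilde c_j|$.

For the second part, put $s=e^y$. On $\mathcal I$, the function $\exp(-Ae^y)-1$ and each of its derivatives are $O(A)$, and $\mathbb E[A^2\chi(R+md)]\lesssim\kappa^2$. Integrate the term of $h_n^\circ$ with index $j'\ne j$ by parts $M+2$ times. Every entry of the second part is then bounded by a constant times

$$\kappa^2\langle j\rangle^{-M}\sum_{j'}\frac{|c_{j'}|}{\langle j'\rangle\langle j-j'\rangle^{M+2}}\ \lesssim\ \kappa^2\sum_{j'}\frac{|\tilde c_{j'}|}{\langle j-j'\rangle^{2}} .$$

By (14), the whole matrix becomes singular when the entries of $E_n$ are subtracted. Consequently

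$$\kappa|\tilde c_j|\lesssim\kappa^2\sum_{j'}|\tilde c_{j'}|\langle j-j'\rangle^{-2}+|E_n(\omega,\nu)| .$$

Square this, average over $(\omega_0,\nu)$, and sum over $j$. The frequency boxes are disjoint, so Young's inequality gives

$$\|\tilde c\|_{\ell^2}\lesssim\kappa\|\tilde c\|_{\ell^2}+\kappa^{-1}\|E_n\| .$$

Choose $\kappa_0(K,p)$ small enough to absorb the first term on the right. Then $\|\tilde c\|_{\ell^2}\to0$.

*D3. The contradiction.* We now know that $h_n$ minus a constant tends to zero locally. The normalization gives $\int\rho(x)e^x\Phi_0'(e^x)h_n(x)dx=0$, so the constant also tends to zero. Hence $h_n\to0$ locally and $h=0$. By (13), $\dot\theta=0$, and so $\dot\beta_X=0$ and $\dot\beta_Z=0$.

To reach the endpoints of $\mathcal J$, let $\varphi$ range over the functions in the unit ball of $H_0^M(\mathcal J)$ that vanish on $(1,L)$. Take a smooth $\varpi(v,\bar v)$ with $\mathbb E\varpi(V,\bar V)=1$, supported where $\theta^\top(v-\bar v)\ge\Delta_0/2$. Take $w\in C_c^\infty(\mathcal J)$ equal to one on $[-L+\Delta_0/2,D+1]$. With $\Gamma=\varphi(x)w(\bar x)\varpi(v,\bar v)/f(x|v)$, (9) and (12) give, uniformly in $\varphi$,

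$$\int\varphi h_n=\mathbb E\Big[\varpi(V,\bar V)\int\varphi(x)h_n(\bar x)\,dx\Big]+o(1)=o(1).$$

The last equality holds because $\bar x$ stays in a compact subinterval of $\mathcal J$. The right endpoint is symmetric. A partition of unity yields $\|h_n\|_-\to0$.

By (12) and (7), $\dot\Psi(\dot\vartheta,0)\in\mathcal T$, and (B2) gives $\dot\vartheta=0$. This contradicts $|\dot\vartheta_n|+\|h_n\|_-=1$ and proves (11).

**E. Sampling error.** We show that $\sup_\Theta\|\Psi_n-\Psi\|=O_P(n^{-1/2})$ and that, whenever $\zeta_n\to\zeta_0$ in probability,

$$\sqrt n(\Psi_n-\Psi)(\zeta_n)=\mathbb Z_n+o_P(1),\qquad\mathbb Z_n=n^{-1/2}\sum_{i=1}^n\phi_i .\tag{16}$$

Here the $\phi_i$ are independent and identically distributed in $\mathbb H$, centered and square integrable.

Use coordinates $(F(Y),\arctan R,V)$ in a fixed compact box, and regard measures as elements of the dual of $H^{p+4}$ on that box. By Sobolev embedding, the point mass is a twice differentiable function of its location, with bounded derivatives. Let $Q$ be the law of these coordinates restricted to $\{Y\le\tau\}$.

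Expand $\hat F$ in $\hat G-G$, and expand $Q_n$ in $\hat G-G$, $\hat F-F$ and the least squares error. The quadratic remainders are $O_P(n^{-1})$. In each linear term the sample average may be replaced by its expectation, with error $o_P(n^{-1/2})$. Indeed, by tightness, the normalized estimation error is with high probability uniformly close to one of finitely many bounded functions. To each of these we apply the Glivenko–Cantelli theorem for $\hat F$, and the law of large numbers in Hilbert space for $Q_n$. It follows first that $\sqrt n(\hat F-F)$ is tight and asymptotically linear uniformly on $[0,\tau]$. It then follows that $Q_n$ is asymptotically linear with a square-integrable influence function. The same is true of the empirical law of $V$.

The map $\Psi$ is linear or bilinear in these measures. Since $M=3p+12$, unit test functions $\Gamma$ have $2p+10$ uniformly bounded, equicontinuous derivatives. The derivatives of the kernel of (4) up to order $p+6$ are $O(\langle\omega\rangle^{p+5-M})$, which is square integrable. The linear and bilinear maps are therefore bounded, continuous in $\zeta^*$ and continuously differentiable in $\alpha$, all in operator norm. Expanding them proves both claims.

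**F. The limit law.** Choose $\hat N\in\mathcal M$ within $1/n$ of attaining the minimized distance. Since $\zeta_0\in\Theta$ and $N_0\in\mathcal M$, part E gives $\|\Psi(\hat\zeta)-\hat N\|=O_P(n^{-1/2})$. By (11), $|\hat\zeta-\zeta_0|=O_P(n^{-1/2})$, and by (B1), $\hat\zeta$ is consistent in $\Theta$. From (8) and (16),

$$\sqrt n\{\Psi_n(\hat\zeta)-\hat N\}=\mathbb Z_n+\mathbb X_n+o_P(1),\qquad\mathbb X_n=\sqrt n\{\dot\Psi(\hat\zeta-\zeta_0)-(\hat N-N_0)\}.$$

Thus $\mathbb X_n=O_P(1)$. Continuity of $\dot\Psi_2$ then gives $\|\hat N-N_0\|=O_P(n^{-1/2})$.

What follows is a projection argument of the kind used by Chernoff (1954) and Millar (1984). Let $\mathbb B$ be the linear span of $\Theta-\zeta_0$. Let $\Pi$ be the orthogonal projection on the closure of $\dot\Psi(\mathbb B)+\mathcal T$, and let $\Pi^\perp$ be its complement.

For $\dot\zeta\in\mathbb B$, the point $\zeta_0+\dot\zeta/\sqrt n$ eventually lies in $\Theta$. Comparing $\hat\zeta$ with this point and using (6) gives, for each $T\in\mathcal T$,

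$$\|\mathbb Z_n+\mathbb X_n\|\le\|\mathbb Z_n+\dot\Psi\dot\zeta-T\|+o_P(1).$$

The sequence $\mathbb Z_n$ is tight. So finitely many elements $\dot\Psi\dot\zeta-T$ approximate $-\Pi\mathbb Z_n$ to any given accuracy, with high probability. Hence $\|\mathbb Z_n+\mathbb X_n\|\le\|\Pi^\perp\mathbb Z_n\|+o_P(1)$. Tightness and (7) also give $\langle\Pi^\perp\mathbb Z_n,\mathbb X_n\rangle=o_P(1)$, so

$$\|\mathbb Z_n+\mathbb X_n\|^2=\|\Pi^\perp\mathbb Z_n\|^2+\|\Pi\mathbb Z_n+\mathbb X_n\|^2+o_P(1).$$

Therefore $\mathbb X_n=-\Pi\mathbb Z_n+o_P(1)$.

Apply (11) at $\zeta_0+t\dot\zeta$ and let $t\downarrow0$. With (6), this yields $|\dot\beta_X|\lesssim\|\dot\Psi\dot\zeta-T\|$ for all $\dot\zeta\in\mathbb B$ and $T\in\mathcal T$. By the Riesz theorem there is $\Xi$ in the range of $\Pi$ with $\langle\Xi,\dot\Psi\dot\zeta-T\rangle=\dot\beta_X$. In particular $\Xi\perp\mathcal T$, and (7) gives

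$$\sqrt n\,\{\hat\beta_X^{\rm IV}-\beta_X\}=\langle\Xi,\mathbb X_n\rangle+o_P(1)=-n^{-1/2}\sum_{i=1}^n\langle\Xi,\phi_i\rangle+o_P(1).$$

This proves asymptotic normality, with $\sigma_X^2=\mathbb E\langle\Xi,\phi_1\rangle^2<\infty$.

To see that $\sigma_X>0$, replace $(\beta_X,\beta_U)$ by $(\beta_X+t,\beta_U-t\alpha_U)$. This multiplies the hazard by $\exp\{t(\alpha_0+\alpha^\top V+\epsilon)\}$, so $C_1$–$C_4$ persist for small $t$. The new law is absolutely continuous with respect to the old one and differs from it by $O(t)$ in total variation. Its parameter $\zeta_t$ differs from $\zeta_0$ by $O(t)$, uniformly on $\mathcal J$. Let $N_t\in\mathcal M$ be its moment at $\zeta_t$. The law of $(X,V)$ and the function $G$ are unchanged, and their influence functions remain centered. Applying the expansions of part E to the new law, together with (8), gives

$$N_t-N_0=\mathbb E_t\phi_1+\dot\Psi(\zeta_t-\zeta_0)+o(t)=O(t).$$

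By (7), $\mathbb E_t\langle\Xi,\phi_1\rangle=-t+o(t)$. So $\langle\Xi,\phi_1\rangle$ is not almost surely zero.

The block estimates are independent and identically distributed, and after centering and scaling their law tends to $\mathscr N(0,\sigma_X^2)$. Their empirical quartiles therefore converge, which proves that $\hat\sigma_X$ is consistent.

Finally, suppose that $\theta=0$. Part A and the uniform bound in part E still hold, so $\|\Psi_1(\hat\zeta)\|=O_P(n^{-1/2})$. Now $\mathcal P\{\xi^*\le x|V\}=\kappa\Phi(e^x)$, whose slope is bounded below on $\mathcal J$. Take a nonnegative cutoff $w$ equal to one on $[-2D,2D]$. Testing (3) with $w(x)w(\bar x)\theta^{*\top}(v-\bar v)/|\theta^*|$ gives $|\theta^*|\lesssim\|\Psi_1(\zeta^*)\|$. Hence $\hat\beta_X^{\rm IV}=O_P(n^{-1/2})$. $\square$

**Remark 1.** Condition $C_2$ excludes only models without confounding. If $\beta_U=0$, ordinary Cox regression applies. If $\alpha_U=0$, the residual carries no information on $U$, and (1) is the exogenous mixed proportional hazards model. With an unspecified frailty, that model has singular information even for a Weibull baseline, which rules out regular $\sqrt n$ estimation (Hahn, 1994; see Ridder and Woutersen, 2003). The case $\alpha_U=0$ of the Gaussian theorem thus has no distribution-free counterpart.

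**Remark 2.** Martínez-Camblor et al. ask only that $C$ and $Y$ be independent given $(X,V,U)$. That condition does not identify $\beta_X$, even under normality. Take two Gaussian models satisfying $C_2$ that differ only in $\beta_X$, and let $f_1,f_2$ be the densities of their log relative hazards given $(X,V)$. In model $j$, set $C=\infty$ with probability $\min\{f_1,f_2\}/f_j$, evaluated at the subject's log relative hazard, and set $C=0$ otherwise. The observed data then have the same law under both models. Some stronger condition, such as $C_5$, is needed.

## 3. Discussion

A parametric frailty is not needed for $\sqrt n$ inference in the IV Cox model. The first-stage residual is a noisy measurement of the confounder, and this supplies the information that the exogenous frailty model lacks. The intervals $\hat\beta_X^{\rm IV}\pm1.96\,\hat\sigma_X/\sqrt n$ have asymptotic coverage 95%, and they account for estimation of the first stage and of the censoring law. The null value $\beta_X=0$ is covered whenever some measured covariate is prognostic. At $\beta_X=0$, $\beta_Z=0$, we have proved the rate but not a normal limit.

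The result relies on the additive equation (2), with the same confounder in both models. It does not cover binary treatments or an additional frailty of unknown law. Unbounded residuals with non-normal noise remain open. Our constants are very conservative, and the procedure uses a fixed but small fraction of early failures. We make no efficiency claim and have not studied finite-sample behavior. A version that uses all failures would be the next step toward routine use.
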